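# How Many Tours Does Multi-Criteria Max-TSP Need?

Claude

*Autonomous unpublished manuscript*

We determine how many tours are needed, in the worst case, to approximate the Pareto curve of the maximum traveling salesman problem (Max-TSP) with $n$ vertices and $k$ objective functions. For arbitrary non-negative weights, fixed $k\ge2$, and any fixed ratio $\alpha\in(0,1)$, the answer is $\Theta(n^{\lfloor k/2\rfloor})$, with one exception: for symmetric instances and $k\equiv2\pmod 4$, it is $\Theta(n^{k/2-1})$. We also obtain tight bounds in terms of both $n$ and the bit length of the weights.

For the ratios $1/2-\varepsilon$ (asymmetric) and $2/3-\varepsilon$ (symmetric), we compute curves of this size deterministically. For fixed $k$ and $\varepsilon$ and with unit-cost arithmetic, the running time is linear in the size of the input plus the worst-case size of the output.

## 1 Multi-Criteria Max-TSP

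Let $G=(V,E)$ be a complete graph on $n$ vertices with edge weights $w=(w_1,\dots,w_k):E\to\mathbb Q_{\ge0}^k$. For $F\subseteq E$, we write $w(F)=\sum_{e\in F}w(e)$. We compare vectors coordinate by coordinate and put $[k]=\{1,\dots,k\}$. We look for Hamiltonian cycles, or *tours*, that are heavy in all $k$ objectives. The problem is called $k$-Max-ATSP for directed $G$ and $k$-Max-STSP for undirected $G$.

Since the objectives may conflict, an answer consists of several tours. A set $\mathcal P$ of tours is an *$\alpha$-approximate Pareto curve* if every tour $\tilde H$ has some $H\in\mathcal P$ with $w(H)\ge\alpha w(\tilde H)$. An *$\alpha$ approximation algorithm* computes such a set.

The deterministic algorithms of Manthey [10] have an unusual feature: they work however the weights are represented. Hence, they return a number of tours that is polynomial in $n$ alone, although the degree of the polynomial is large. This suggests the question that we study: *how many tours does an approximate Pareto curve need, as a function of the number of vertices?* This number limits both the speed of any algorithm and the brevity of the list from which a user has to choose.

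Throughout, $k\ge2$ and all accuracy parameters are constants, and the $O$-notation hides factors that depend on them. An instance is an *$L$-bit instance* if all weights lie in $\{0,\dots,2^L-1\}$, where $L\ge1$. We write $L=\infty$ if the weights are unrestricted. Comparisons and arithmetic operations on weights, including rounding, take unit time.

A *partial cycle cover* is an edge set that forms vertex-disjoint paths and cycles (directed ones if $G$ is directed). If it has no cycle, it is a *path collection*. Every path collection can be completed to a tour without losing weight.

### 1.1 Previous Work

The general construction of Papadimitriou and Yannakakis [13] yields $\alpha$-approximate Pareto curves with $O((L+\log n)^{k-1})$ tours for every $\alpha<1$. The weight of a tour is within a factor of $n$ of the weight of its heaviest edge, so the same construction also gives the bound $O((n^2\log n)^{k-1})$.

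For 2-Max-STSP, a single tour already achieves a constant ratio [2, 11], and a constant bound for every $\alpha<1$ follows easily. Bazgan et al. [1] study approximation by a fixed number of solutions for other bi-criteria maximization problems. Another line of work computes approximate Pareto curves that are nearly smallest for the given instance [5, 15], but does not determine how large these can be for Max-TSP. We are not aware of tight bounds for any $k\ge3$.

On the algorithmic side, Manthey [11] obtained randomized ratios of $1/2-\varepsilon$ for $k$-Max-ATSP and $2/3-\varepsilon$ for $k$-Max-STSP. Glaßer et al. [6] removed the $\varepsilon$, enumerating all sets of up to $\Theta(k^2)$ edges. The deterministic algorithms of [10] have ratios of $\frac1{4k-2}-\varepsilon$ and $\frac1{2k}-\varepsilon$ and run in time $n^{O(k/\varepsilon)}$ and $n^{O(k^3/\varepsilon^3)}$, respectively. All of these algorithms guess the heavy edges of a tour and solve a new instance for each guess.

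### 1.2 New Results

Let $\varphi(0)=\varphi(1)=1$, and let $\varphi(g)=\min\{n,L^{g-1}\}$ for $g\ge2$. Define

$$\Phi=\max\ \varphi(g_1)\cdots\varphi(g_s),$$

where the maximum ranges over all ways of writing $k=g_1+\dots+g_s$ with positive integers. For $k$-Max-ATSP, the number $s$ is arbitrary. For $k$-Max-STSP, **$s$ must be even**.

We prove that, for every fixed $\alpha\in(0,1)$, the worst-case size of a smallest $\alpha$-approximate Pareto curve is $\Theta(\Phi)$ (Theorems 2.1 and 6.2). Table 1 evaluates $\Phi$ for large and for small weights. For unrestricted symmetric instances and $k=2,3,\dots,10$, the exponents of $n$ are $0,1,2,2,2,3,4,4,4$. The ratio affects only the constant factor: asking for $0.99$ instead of $0.01$ does not change the order of growth.

| variant | previous upper bound [13] | tight bound, $L\ge n$ | tight bound, $L^{k-1}\le n$ |
|---|---|---|---|
| Max-ATSP | $\min\{L+\log n,\ n^2\log n\}^{k-1}$ | $n^{\lfloor k/2\rfloor}$ | $L^{k-1}$ |
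| Max-STSP, $k\not\equiv2\pmod4$ | same | $n^{\lfloor k/2\rfloor}$ | $L^{k-2}$ |
| Max-STSP, $k\equiv2\pmod4$ | same | $n^{k/2-1}$ | $L^{k-2}$ |

*Table 1: Number of tours for a fixed ratio $\alpha\in(0,1)$, up to constant factors.*

We also give deterministic algorithms with ratios of $1/2-\varepsilon$ for $k$-Max-ATSP and $2/3-\varepsilon$ for $k$-Max-STSP. They output $O(\Phi)$ tours in time $O(n^2+n\Phi)$ (Theorem 6.3). This time is optimal among deterministic algorithms of constant ratio that write out their tours edge by edge. The contribution here is the size and the running time: the ratios are those of [11], and deterministic approximation schemes for multi-criteria matching are known [7]. Any other ratio that an algorithm achieves can be achieved, up to $\varepsilon$, with $O(\Phi)$ tours (Theorem 6.4). Finally, a single prescribed trade-off can be approximated with our two ratios in time $O(n^2)$ for every fixed $k$ (Theorem 6.5).

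The upper bounds rest on one observation: the heavy edges of all relevant tours meet the same constant-size set of vertices (Section 3). The edges at these vertices are responsible for $\Phi$ (Section 4). The rest of the graph contributes a constant factor and has to be solved only once (Section 5).

## 2 Lower Bound

The idea is to let groups of objectives compete for single edges. A directed tour uses one edge out of a vertex, so each group gets a vertex of its own. An undirected tour uses two edges at a vertex, so the groups have to come in pairs.

**Theorem 2.1.** *Let $k\ge2$ and $\alpha\in(0,1)$. For all $n\ge2k$ and all $L$, there are $L$-bit instances of $k$-Max-ATSP and of $k$-Max-STSP on $n$ vertices for which every $\alpha$-approximate Pareto curve contains $\Omega(\Phi)$ tours.*

*Proof.* Let $g_1,\dots,g_s$ attain $\Phi$, and partition $[k]$ into sets $I_1,\dots,I_s$ of these sizes. Put $\beta=\lfloor\log_2(1/\alpha)\rfloor+1$, so that $2^{-\beta}<\alpha$. Put $\ell=\lceil L/\beta\rceil$, or $\ell=kn$ if $L=\infty$.

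The vectors in $\{0,\dots,\ell-1\}^{I_l}$ have at most $g_l\ell$ different coordinate sums. Thus, there is a set $Z_l$ of such vectors, all with the same sum, of size

$$|Z_l|=\min\bigl\{\lfloor n/k\rfloor-1,\ \lceil\ell^{g_l-1}/g_l\rceil\bigr\}=\Omega(\varphi(g_l)).$$

Choose vertices $x_1,\dots,x_s$. In the directed case, they are distinct. In the undirected case, $x_1=x_2$, $x_3=x_4$, and so on, and they are otherwise distinct. For each $l$ and each $z\in Z_l$, let $e_{l,z}$ be an edge from $x_l$ to a vertex used for nothing else. This requires at most $n$ vertices. Set $w_i(e_{l,z})=2^{\beta z_i}<2^L$ for $i\in I_l$. All other weights are $0$.

For every $(z^1,\dots,z^s)\in Z_1\times\dots\times Z_s$, some tour $\tilde H$ contains all the edges $e_{l,z^l}$. Let $H$ be a tour with $w(H)\ge\alpha w(\tilde H)$. All coordinates of $w(H)$ are positive, so $H$ contains an edge $e_{l,y^l}$ for every $l$. By the degree constraints at $x_1,\dots,x_s$, it contains exactly one for every $l$. For $i\in I_l$, we get

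$$2^{\beta y^l_i}\ge\alpha2^{\beta z^l_i}>2^{\beta(z^l_i-1)}.$$

Hence $y^l\ge z^l$, and the equal coordinate sums force $y^l=z^l$. Different choices of $(z^1,\dots,z^s)$ therefore require different tours $H$. □

For $L=\infty$, the sizes $|Z_l|$ do not depend on $\alpha$. The same lower bound thus holds even for a ratio of $2^{-n}$.

## 3 Hubs

We now find a constant number of vertices, called *hubs*, outside of which all edges are light compared to a vector $b$. This is useful because, at a small cost, every solution can be given a constant fraction of $b$. As in [10, Lemma 2.1], we achieve this by letting one matching per objective contribute in turn.

**Lemma 3.1.** *Let $\varepsilon,\eta\in(0,1/2]$ and $q=\lceil2k^2/\varepsilon\rceil$. There is a constant $h$ such that, in time $O(n^2)$, we can compute a set $X\subseteq V$ with $1\le|X|\le h$ and a vector $b\in\mathbb Q_{\ge0}^k$ with the following properties:*

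1. *For every path collection $P$, there is a path collection $P'$ with $w(P')\ge(1-\varepsilon)w(P)$ and $w(P')\ge b/(2q)$.*
2. *Every edge $e$ of $G-X$ satisfies $w(e)\le\eta b/|X|$.*
3. *Every partial cycle cover $F$ of $G-X$ satisfies $w(F)\le4b$.*

*Proof.* Let $M_i$ be the greedy matching for $w_i$: we repeatedly take a heaviest edge that shares no vertex with the edges taken so far, breaking ties by a fixed order. The same matching results from repeatedly taking a locally heaviest edge, which can be done in time $O(n^2)$ [14]. Let $a_{i,1}\ge a_{i,2}\ge\cdots$ be the $w_i$-weights of the edges of $M_i$, followed by zeros. Put

$$b_i=\sum_{j>q}a_{i,j}.$$

For Property 1, split $M_i$ into $q$ parts according to the index of an edge modulo $q$. For $c\in[q]$ and $l\ge0$, the number $a_{i,c+lq}$ is at least the average of $a_{i,(l+1)q+1},\dots,a_{i,(l+2)q}$. So every part has $w_i$-weight at least $b_i/q$.

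To *insert* a part into a path collection, we delete all edges that touch it and then add it. This gives a path collection again. An edge touches at most two parts of $M_i$. Hence, the deleted fractions of weight, summed over all objectives and all $q$ parts, total at most $2k$. Some part can therefore be inserted while deleting at most a fraction $2k/q\le\varepsilon/k$ in every objective. We do this for $i=1,\dots,k$ in turn. Since $(1-\varepsilon/k)^k\ge1-\varepsilon\ge1/2$, Property 1 follows.

Next, let $\sigma_m=\sum_{i:b_i>0}a_{i,m+1}/b_i$. Then $\sum_{m\ge q}\sigma_m\le k$. For $m^*=\lceil q\exp(2k^2/\eta)\rceil$, we have $\sum_{m=q}^{m^*}\frac{\eta}{2km}>k$. So we can choose $m\in\{q,\dots,m^*\}$ with $\sigma_m\le\frac\eta{2km}$. Let $X$ consist of the endpoints of the first $m$ edges of each $M_i$ (of all its edges, if there are fewer). Then $|X|\le2km\le2km^*=:h$, and $a_{i,m+1}\le\eta b_i/|X|$ for all $i$. The latter also holds if $b_i=0$.

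Every edge $e$ shares a vertex with an edge of $M_i$ of at least the same $w_i$-weight, to which we charge $e$. If $e$ lies in $G-X$, the charged edge has an index larger than $m$. This proves Property 2. A partial cycle cover charges each edge of $M_i$ at most four times, which proves Property 3. □

## 4 Edges at the Hubs

Fix a set $X$ of at most $h$ hubs, where $h$ is a constant. A *hub edge* is an edge with at least one endpoint in $X$. There are $O(n)$ hub edges, and a path collection contains at most $2h$ of them. This section proves the following lemma, which is the main step of the paper.

**Lemma 4.1.** *Let $\varepsilon\in(0,1/2]$. In time $O(n\log n+n\Phi)$, we can compute a family $\mathcal K$ of $O(\Phi)$ path collections of hub edges such that every path collection $K$ of hub edges has some $K'\in\mathcal K$ with $w(K')\ge(1-\varepsilon)w(K)$.*

The rough idea is to replace the edges of $K$ one by one with edges from short lists. Once we have chosen an edge that matters for an objective, we know the scale of that objective, and only constantly many of its values have to be told apart from then on. Among the objectives whose scale is still unknown, one can simply be maximized. Thus, an edge that matters for $g$ new objectives can be taken from a list of length $O(\varphi(g))$.

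### 4.1 Lists

A hub edge is *inner* if both endpoints are hubs. Otherwise, it is a *spoke*, and its endpoint outside $X$ is its *leaf*. The spokes at one hub (with one direction, if $G$ is directed) form a *bundle*. Each inner edge is a bundle by itself.

Choose a constant $\delta\le\varepsilon/(2h)$ such that $1/\delta$ is a positive integer, and an integer $c$ with $(1+\delta)^{c-1}\ge1/\delta$. Put $r=2h+1$.

We measure the weights of hub edges in two ways. The *rank* $\mu_j(e)$ is $0$ if $w_j(e)=0$. We scan the other hub edges by increasing $w_j$, starting with rank $1$. The rank goes up by one whenever the weight exceeds $1+\delta$ times the smallest weight of the current rank. All ranks are $O(\min\{n,L\})$, and

$$\mu_j(f)\ge\mu_j(e)\ \Longrightarrow\ w_j(f)\ge(1-\delta)w_j(e),\tag{1}$$

$$\mu_j(f)\ge\mu_j(e)+c\ \Longrightarrow\ w_j(f)\ge w_j(e)/\delta.\tag{2}$$

For a vector $t\ge0$, the $j$th *grade* of $e$ with respect to $t$ is the largest $\gamma\in\{0,\dots,2/\delta^2\}$ with $\gamma\delta t_j\le w_j(e)$. If $e$ and $f$ have the same $j$th grade, then

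$$w_j(f)\ge\min\{w_j(e)-\delta t_j,\ 2t_j/\delta\}.\tag{3}$$

For $T\subseteq[k]$, we call hub edges $e$ and $f$ *$(t,T)$-equivalent* if

- they lie in the same bundle,
- all their grades with respect to $t$ agree, and
- $\mu_j(f)-\mu_j(e)$ is the same for all $j\in T$.

There are $O(1)$ bundles and grade vectors. Apart from these, a class is determined by $\max\{|T|-1,0\}$ differences of ranks. Since there are only $O(n)$ hub edges, the number of classes is $O(\varphi(|T|))$.

An edge $e$ is *$p$-extreme* if $\mu_p(e)$ is among the $r+c$ largest distinct values that $\mu_p$ takes on the class of $e$. We build the list $\Lambda(t,T)$ as follows. For every class, all $p,p'\in[k]$, and each of the $r+c$ largest values of $\mu_p$ on the class, consider the edges of the class with this value. We add $r$ of them with the largest $\mu_{p'}$ to the list. Whenever fewer values or edges exist than requested, we take all of them.

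The list has length $O(\varphi(|T|))$. Given the ranks, it can be built in time $O(n)$ by radix sort. The following exchange argument is in the spirit of representative families [12].

**Lemma 4.2.** *Let $K$ be a path collection of hub edges, let $e\in K$, and let $p,p'\in[k]$. There is an edge $e'\in\Lambda(t,T)$ that is $(t,T)$-equivalent to $e$ and has the following properties:*

1. *Either $e'=e$, or $e'$ is a spoke whose leaf is not touched by $K$. In particular, exchanging $e$ for $e'$ yields a path collection.*
2. *If $e$ is $p$-extreme, then $\mu_p(e')=\mu_p(e)$ and $\mu_{p'}(e')\ge\mu_{p'}(e)$. Otherwise, $\mu_p(e')\ge\mu_p(e)+c$.*

*Proof.* If $e$ is $p$-extreme and in the list, take $e'=e$. If $e$ is $p$-extreme and not in the list, then the $r$ edges selected for $p$, $p'$, and the value $\mu_p(e)$ all satisfy Property 2. If $e$ is not $p$-extreme, then each of the $r$ largest values of $\mu_p$ on its class exceeds $\mu_p(e)+c$ and is represented in the list.

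In the last two cases, we have $r=2h+1$ suitable edges in one bundle. They are spokes with distinct leaves, and $K$ touches at most $2h$ vertices outside $X$. □

Note that $\mu_p(e')\ge\mu_p(e)$ always holds. If $p\in T$, equivalence extends this to all objectives in $T$.

### 4.2 Patterns

A *pattern* is a sequence $(T_1,\dots,T_m)$ of at most $2h$ pairwise disjoint, possibly empty subsets of $[k]$. It is *bad* if $G$ is undirected and its non-empty sets are odd in number, cover $[k]$, and all have at least two elements.

An edge sequence $(e_1,\dots,e_m)$ *follows* the pattern if, for every $l$, there is an $A\subseteq\{e_1,\dots,e_{l-1}\}$ with $e_l\in\Lambda(w(A),T_l)$. Let $\mathcal K$ consist of all path collections whose edges, in some order, follow a pattern that is not bad.

*Proof of Lemma 4.1.* We first show that $\prod_l\varphi(|T_l|)\le\Phi$ for every pattern that is not bad. This is clear if $G$ is directed or all sets are empty. Otherwise, we turn the non-empty sets into a partition of $[k]$ with an even number of parts:

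- If their number is even, we add the uncovered objectives to one of them.
- If it is odd and some objectives are uncovered, these form a new part.
- Otherwise, one set is a singleton. We merge it into another set, which exists since $k\ge2$.

The product does not decrease, since $\varphi$ is non-decreasing and $\varphi(1)=1$. There are $O(1)$ patterns and $O(1)$ choices of each $A$. So we generate $O(\Phi)$ sequences and build $O(\Phi)$ lists, which gives the bounds on size and time.

Now fix $K$, and put $v=w(K)$. For $e\in K$, let

$$S(e)=\{j\in[k]\mid w_j(e)>\delta v_j\}$$

be the set of objectives for which $e$ matters. We delete all edges with $S(e)=\emptyset$ from $K$, leaving $v$ unchanged. Then we exchange the remaining edges using Lemma 4.2. Between steps, the current path collection consists of the unprocessed edges of $K$ and a growing set $A$ of *finished* edges. Let $K'$ be the final set $A$.

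Exchanging $e\in K$ for $e'$ is *safe for $j$* if $w_j(e')\ge w_j(e)-\delta v_j$ or $w_j(K')\ge v_j$. At most $2h$ edges of $K$ are deleted or exchanged. Hence, if all exchanges are safe for all $j$, then $w(K')\ge(1-2h\delta)v\ge(1-\varepsilon)v$.

Call $j$ *settled* if $w_j(A)\ge\delta v_j/2$. We use the following fact repeatedly.

> (∗) If $e\in K$ and $e'$ have the same grades with respect to $t=w(A)$, then exchanging $e$ for $e'$ is safe for every $j$ that is settled or not in $S(e)$.

For $j\notin S(e)$, this holds because $w_j(e)-\delta v_j\le0$. Let $j$ be settled. If $t_j\ge v_j$, then $w_j(K')\ge v_j$. Otherwise, (3) gives $w_j(e')\ge\min\{w_j(e)-\delta v_j,\,v_j\}=w_j(e)-\delta v_j$.

*Single steps.* Let $e$ be unprocessed, let $T\subseteq S(e)$, and assume that all of $S(e)\setminus T$ is settled. We exchange $e$ for $e'\in\Lambda(w(A),T)$, using some $p\in T$ if $T\ne\emptyset$, and add $e'$ to $A$. For $j\in T$, (1) gives $w_j(e')\ge(1-\delta)w_j(e)$. This is at least $w_j(e)-\delta v_j$ and at least $\delta v_j/2$. Together with (∗), the exchange is safe for all objectives, and all of $S(e)$ is settled afterwards. The step contributes $T$ to the pattern.

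In particular, suppose that a set $D$ of objectives is settled and that $e_1,\dots,e_m$ are the unprocessed edges. Then we can complete the process by single steps with the *standard sets*

$$T_l=S(e_l)\setminus\bigl(D\cup S(e_1)\cup\dots\cup S(e_{l-1})\bigr).$$

With $D=\emptyset$, this proves the lemma for directed graphs. For undirected graphs, we have to avoid bad patterns, and for this we need a second kind of step.

*Double steps.* Let $e\ne f$ be unprocessed, and let $U\subseteq S(e)\cap S(f)$ with $|U|\ge2$. Assume that all of $(S(e)\cup S(f))\setminus U$ is settled. Pick $a\in U$, put $T=U\setminus\{a\}$, and pick $i\in T$. We process both edges safely, settle $U$, and contribute the sets $T$ and $\{a\}$ to the pattern. Let $t=w(A)$. Being extreme refers to $(t,T)$-classes.

- Suppose that $f$ is $i$-extreme. Lemma 4.2 with $(p,p')=(i,a)$ gives $f'\in\Lambda(t,T)$ with $\mu_j(f')\ge\mu_j(f)$ for all $j\in U$. By (1) and (∗), this exchange is safe and settles $U$. We then process $e$ by a single step with the set $\{a\}$.
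- Suppose that $e$ is $a$-extreme. We do the same with $e$ and $f$ swapped and with $(p,p')=(a,i)$.
- Suppose that neither holds. With $p=i$, we exchange $f$ for $f'\in\Lambda(t,T)$ such that $\mu_j(f')\ge\mu_j(f)+c$ for all $j\in T$. With $p=a$, we exchange $e$ for $e''\in\Lambda(t,T)$, and then $e''$ for $e'\in\Lambda(t,\{a\})$. Thus, $\mu_a(e')\ge\mu_a(e'')\ge\mu_a(e)+c$. We add $f'$ and $e'$ to $A$. By (2), we have $w_j(f')>v_j$ for $j\in T$ and $w_a(e')>v_a$. So $U$ is settled, and both exchanges are safe for $U$. All grades with respect to $t$ are preserved, so (∗) covers the other objectives.

*Avoiding bad patterns.* Let $G$ be undirected. We distinguish three cases.

First, assume that $K$ contains an inner edge $e$. It forms a class by itself, so $e\in\Lambda(0,\emptyset)$. We begin by adding $e$ to $A$ unchanged, contributing $\emptyset$ to the pattern. We continue with the standard sets for $D=S(e)$. The pattern does not cover the non-empty set $S(e)$, so it is not bad.

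Second, assume that some hub is incident with exactly one edge $e$ of $K$, and that $e$ is a spoke. Pick $a\in S(e)$. Lemma 4.2 with $p=a$ gives $e'\in\Lambda(0,\{a\})$ with $\mu_a(e')\ge\mu_a(e)$. We begin by adding $e'$ to $A$, which contributes $\{a\}$ and settles $a$. If $e'\ne e$, we also keep $e$ as an unprocessed edge. This is possible because the hub had degree one and the leaf of $e'$ was untouched. We continue with the standard sets for $D=\{a\}$. The pattern contains a singleton, so it is not bad.

Third, assume that neither case applies. Then $K$ consists of spokes, and every hub has degree zero or two. Hence, $|K|$ is even. Order $K$ arbitrarily as $e_1,\dots,e_m$, and take the standard sets for $D=\emptyset$. If this pattern is not bad, we are done.

Otherwise, an odd number of its sets are non-empty, so $T_l=\emptyset$ for some $l$. Put $f=e_l$. Let $u<l$ be the largest index for which $U=S(f)\cap T_u$ is non-empty, and move $f$ directly in front of $e_u$. Since $S(f)\subseteq T_1\cup\dots\cup T_u$, the standard sets of all edges other than $f$ and $e_u$ stay the same. If $U\ne T_u$, then $f$ and $e_u$ receive the non-empty sets $U$ and $T_u\setminus U$. If $U=T_u$, then $|U|\ge2$ because the pattern was bad, and we process $e_u$ and $f$ by a double step. Either way, $T_u$ is split into two non-empty sets. The number of non-empty sets becomes even, so the pattern is not bad.

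In all cases, $K'\in\mathcal K$. □

## 5 Light Edges

Let $X$ and $b$ be as in Lemma 3.1. A family $\mathcal Q$ of path collections of $G-X$ is *$(\rho,\xi)$-good* if every path collection $Q$ of $G-X$ has some $Q'\in\mathcal Q$ with

$$w(Q')\ge\rho w(Q)-\xi b.$$

A $(1,\xi)$-good family of constant size always exists. Indeed, all weight vectors lie between $0$ and $4b$. We cut this box into $\lceil4/\xi\rceil^k$ equal cells and keep one path collection from each occupied cell.

For our algorithm, we need a good family in linear time. We assemble it from known ideas: weighted sums approximate the convex hull [4], two solutions can be mixed by cutting their alternating paths [3, 7, 10], and cycles of light edges can be broken in a balanced way [6, 11].

We also use a result of Huang and Pettie [9]: given a weighted graph and upper bounds on the degrees, an edge set that obeys the bounds and has at least $1-\varepsilon$ times the maximum weight can be computed deterministically in linear time, for fixed $\varepsilon>0$. (Rational weights are first scaled and rounded to polynomially bounded integers, at an arbitrarily small loss.) This applies to undirected partial cycle covers, with degree bound two, and to directed ones, which are bipartite matchings.

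**Lemma 5.1.** *Let $d=2$ if $G$ is directed and $d=3$ otherwise. For every $\xi>0$, there is an $\eta_0>0$, depending only on $k$ and $\xi$, with the following property. If $X$ and $b$ come from Lemma 3.1 with $\eta\le\eta_0$, then a $(1-1/d,\xi)$-good family of constant size can be computed deterministically in time $O(n^2)$.*

*Proof.* We work in $G-X$. Objectives with $b_i=0$ vanish there and can be ignored, and we scale the others so that $b_i=1$. Scalar error terms apply to every coordinate. Let $N$ be a power of two and $s$ a positive integer, both to be chosen at the end.

*Balancing.* Suppose that we are given groups of at most three vectors from $[0,y]^k$, and that the $\ell_1$-norms of all these vectors sum to at most $8k$. In linear time, we can select one vector per group so that their sum differs from the sum of the group averages by at most $\sqrt{8ky}$ in every coordinate.

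To see this, let $\Delta$ be the difference accumulated so far, and let $\bar z$ be the average of the next group. Over the vectors $z$ of this group, the average of $\|\Delta+z-\bar z\|_2^2-\|\Delta\|_2^2$ equals the average of $\|z-\bar z\|_2^2$. This is at most $\sum_z\|z\|_2^2\le y\sum_z\|z\|_1$. Always selecting the best $z$ gives $\|\Delta\|_2^2\le8ky$ in the end.

*Mixing.* Given partial cycle covers $F$ and $F'$, we construct a partial cycle cover $F''$ with

$$w(F'')\ge\tfrac12\bigl(w(F)+w(F')\bigr)-\theta,\qquad\text{where }\theta=8k/s+4\sqrt{ks\eta}.$$

At every vertex, we form as many disjoint pairs as possible of an incident edge of $F\setminus F'$ and an incident edge of $F'\setminus F$. In the directed case, we do this separately for incoming and outgoing edges. The pairs define an auxiliary graph of maximum degree two whose nodes are the edges of $F\mathbin\triangle F'$. Any independent set of this graph, together with $F\cap F'$, is a partial cycle cover.

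We number the nodes consecutively along each path or cycle of the auxiliary graph, and delete the residue class modulo $s$ with the smallest total $\ell_1$-weight. This costs at most $8k/s$ and leaves components of at most $2s$ nodes. From each component, we take either all edges of $F$ or all edges of $F'$. Balancing with $y=2s\eta$ yields $F''$.

*The family.* For every $\lambda\in\{0,\dots,N\}^k$, compute a partial cycle cover $F_\lambda$ that is within a factor of $1-1/N$ of the maximum for the weights $\lambda\cdot w$. For every $N$-tuple of these covers, with repetitions allowed, mix its members along a complete binary tree. Let $F$ be the result. Mark $d$ edges on every cycle of $F$, and delete one of them, chosen by balancing with $y=\eta$. This leaves a path collection of weight at least $(1-1/d)w(F)-\sqrt{8k\eta}$, which we add to $\mathcal Q$. The size is constant, and the time is $O(n^2)$.

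Now let $Q$ be any path collection. For a probability vector $\pi\in\mathbb R^k$ and $\lambda=\lfloor N\pi\rfloor$, we have

$$\pi\cdot w(F_\lambda)\ge\Bigl(1-\frac1N\Bigr)\frac\lambda N\cdot w(Q)\ge\pi\cdot w(Q)-\frac{4(k+1)}N.$$

By the minimax theorem, some convex combination of the vectors $w(F_\lambda)$ is at least $w(Q)-4(k+1)/N$. By Carathéodory's theorem, $k+1$ terms suffice. We round their coefficients down to multiples of $1/N$ and assign the remainder to any one term. This gives an $N$-tuple with average weight at least $w(Q)-8(k+1)/N$. The corresponding $Q'\in\mathcal Q$ satisfies

$$w(Q')\ge\Bigl(1-\frac1d\Bigr)w(Q)-\frac{8(k+1)}N-\theta\log_2N-\sqrt{8k\eta}.$$

Choosing first $N$, then $s$, and then $\eta_0$ makes the total error at most $\xi$. □

## 6 Upper Bound and Algorithms

It remains to join the two parts. Algorithm 1 does this, leaving open how $\mathcal Q$ is obtained. We assume that $n\ge\max\{k/\varepsilon,h+3\}$. Smaller instances have constantly many tours, and we output all of them.

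> $\mathcal P\leftarrow$ **FewTours**$(G,w,\varepsilon)$
>
> **input:** complete graph $G$, weights $w$, $\varepsilon\in(0,1/2]$
>
> **output:** $(\rho-13\varepsilon)$-approximate Pareto curve $\mathcal P$
>
> 1. put $q=\lceil2k^2/\varepsilon\rceil$ and $\xi=\varepsilon/q$; put $\eta=\min\{\xi/2,\eta_0\}$ with $\eta_0$ from Lemma 5.1
> 2. compute $X$ and $b$ by Lemma 3.1, and $\mathcal K$ by Lemma 4.1
> 3. obtain a $(\rho,\xi)$-good family $\mathcal Q$ of constant size
> 4. **for all** $K'\in\mathcal K$ and $Q'\in\mathcal Q$: take $K'$ and the edges of $Q'$ that do not touch $K'$, complete them to a tour, and add this tour to $\mathcal P$

*Algorithm 1: Joining hub edges and light edges.*

**Lemma 6.1.** *For $\rho\in(0,1]$, Algorithm 1 returns a $(\rho-13\varepsilon)$-approximate Pareto curve with $O(\Phi)$ tours. Apart from Line 3, it is deterministic and takes time $O(n^2+n\Phi)$.*

*Proof.* Line 4 joins two vertex-disjoint path collections, which can be completed to a tour in time $O(n)$. The bounds on size and time thus follow from Lemmas 3.1 and 4.1. For the ratio, we may assume $\rho>13\varepsilon$.

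Let $\tilde H$ be a tour. Delete an edge $e$ that minimizes $\sum_iw_i(e)/w_i(\tilde H)$, where the sum is over all $i$ with $w_i(\tilde H)>0$. This loses at most a fraction $k/n\le\varepsilon$ in each objective. Lemma 3.1 then gives a path collection $P'$ with

$$w(P')\ge(1-2\varepsilon)w(\tilde H)\qquad\text{and}\qquad\xi b\le2\varepsilon w(P').$$

Let $K$ consist of the hub edges of $P'$, and let $Q=P'\setminus K$. Choose $K'\in\mathcal K$ and $Q'\in\mathcal Q$ that approximate $K$ and $Q$, and let $H$ be the tour built from them.

The collection $K'$ touches at most $2|X|$ vertices outside $X$. So we discard at most $4|X|$ edges of $Q'$, whose total weight is at most $4\eta b\le4\xi b$. Consequently,

$$w(H)\ge w(K')+\rho w(Q)-5\xi b\ge w(K')+\rho w(Q)-10\varepsilon w(P').\tag{4}$$

With $w(K')\ge(1-\varepsilon)w(K)$, we get $w(H)\ge(\rho-11\varepsilon)w(P')\ge(\rho-13\varepsilon)w(\tilde H)$. □

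Our first consequence matches Theorem 2.1.

**Theorem 6.2.** *Let $k\ge2$ and $\alpha\in(0,1)$ be fixed. Every $L$-bit instance of $k$-Max-ATSP or $k$-Max-STSP has an $\alpha$-approximate Pareto curve with $O(\Phi)$ tours. For unrestricted weights, the worst-case size of a smallest such curve is $\Theta(n^{k/2-1})$ for $k$-Max-STSP with $k\equiv2\pmod4$, and $\Theta(n^{\lfloor k/2\rfloor})$ in all other cases.*

*Proof.* Apply Lemma 6.1 with $\varepsilon=(1-\alpha)/13$ and the $(1,\xi)$-good family from the beginning of Section 5.

For $L\ge n$, the exponent of $n$ in $\Phi$ is the largest possible number of parts $g_l\ge2$. Without the parity condition, this is $\lfloor k/2\rfloor$. If $k$ is odd, we can meet the parity condition by using either a part $3$ or the two parts $2$ and $1$. If $k$ is even, the only way to get $k/2$ such parts is $2+\dots+2$, which has an even number of parts exactly if $4$ divides $k$. For $k\equiv2\pmod4$, the sum $2+\dots+2+1+1$ attains $k/2-1$. The lower bounds follow from Theorem 2.1. □

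**Theorem 6.3.** *For fixed $k\ge2$ and $\varepsilon>0$, there are deterministic approximation algorithms with ratio $\frac12-\varepsilon$ for $k$-Max-ATSP and $\frac23-\varepsilon$ for $k$-Max-STSP that output $O(\Phi)$ tours in time $O(n^2+n\Phi)$ with unit-cost arithmetic. Every deterministic algorithm with a constant positive ratio that writes out its tours edge by edge needs time $\Omega(n^2+n\Phi)$ in the worst case.*

*Proof.* Run Algorithm 1 with $\varepsilon/13$, using Lemma 5.1 in Line 3.

The lower bound of $\Omega(n\Phi)$ follows from Theorem 2.1. On the instance in which all weights are $0$, an algorithm must read or output every edge. Otherwise, giving an overlooked edge weight $1$ would leave the output unchanged and make it incorrect. This gives $\Omega(n^2)$. □

The bound on the number of tours is compatible with any other approximation ratio as well.

**Theorem 6.4.** *Fix $k\ge2$ and $\varepsilon>0$. Any $\rho$ approximation algorithm for $k$-Max-ATSP or $k$-Max-STSP, with constant $\rho$, yields a $\rho-\varepsilon$ approximation algorithm for the same problem that outputs $O(\Phi)$ tours. It calls the given algorithm once, scans its output, and takes additional time $O(n^2+n\Phi)$.*

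*Proof.* Run Algorithm 1 with $\varepsilon/13$. In Line 3, call the given algorithm on $G-X$ and delete one edge from every returned tour. This costs at most $\eta b\le\xi b/2$. Since every path collection of $G-X$ extends to a tour of $G-X$, the resulting family is $(\rho,\xi/2)$-good. Cut the box between $0$ and $4b$ into $\lceil8/\xi\rceil^k$ equal cells, and keep one member per occupied cell. This leaves a $(\rho,\xi)$-good family of constant size. □

Finally, the exponent in Theorem 6.3 grows with $k$ only because many tours have to be listed.

**Theorem 6.5.** *Fix $k\ge2$ and $\varepsilon>0$. Let $\rho=1/2$ for $k$-Max-ATSP and $\rho=2/3$ for $k$-Max-STSP. Given a vector $v\ge0$, we can, deterministically and in time $O(n^2)$, either find a tour $H$ with $w(H)\ge(\rho-\varepsilon)v$ or correctly report that no tour $\tilde H$ has $w(\tilde H)\ge v$.*

*Proof.* It suffices to achieve the factor $\rho-13\varepsilon$ for $\varepsilon<\rho/13$. Run Algorithm 1 with Lemma 5.1, but let $\mathcal K$ consist of all path collections contained in $\Lambda(v,\emptyset)$. This list has constant length, so we obtain $O(1)$ tours in time $O(n^2)$, and we test each of them.

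Suppose that $w(\tilde H)\ge v$, and define $P'$, $K$, $Q$, and $Q'$ as in the proof of Lemma 6.1. By Lemma 4.2, we can exchange all edges of $K$ for edges of $\Lambda(v,\emptyset)$ with the same grades. Let $K'\in\mathcal K$ be the result. By (3), every objective $j$ satisfies $w_j(K')\ge v_j$ or $w_j(K')\ge w_j(K)-\varepsilon v_j$. In the first case, $w_j(H)\ge v_j$. In the second, (4) gives

$$w_j(H)\ge(\rho-10\varepsilon)w_j(P')-\varepsilon v_j\ge(\rho-13\varepsilon)v_j.\qquad\square$$

## 7 Open Problems

Three questions remain. First, our bounds are tight in $n$ and $L$, but the hidden constants are very large: the number of hubs is exponential in a polynomial in $k/\varepsilon$, and we enumerate sequences of that length. How does the number of tours really depend on the ratio as it tends to $1$?

Second, Theorem 6.4 transfers the optimal size to every achievable ratio, but not the optimal running time. Can the ratios known for a single objective, such as $2/3$ for Max-ATSP [8], be approached for $k$ objectives in time $O(n^2+n\Phi)$?

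Third, our exchanges delete edges and complete path collections freely, which is harmless only for maximization. How many tours are needed if some of the objectives are metrics that have to be minimized?
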